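# Environment Complexity: The Number of Sources Needed to Transport a Causal Effect to a Random Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many source environments are needed to transport a causal effect. An environment is a known combination of values of selection variables. The sources and the target are drawn independently from one unknown distribution. The sources supply their experimental distributions, and the target supplies its observational distribution. For every fixed selection diagram over finite-valued observed variables with a positive distribution, we determine, up to a polylogarithmic factor, the worst-case number of sources needed to recover the effect within a small error $\delta$ with a prescribed probability. The answer is a closed formula in $\delta$, the ranges of the selection variables, and the bidirected distances in the diagram. Exact transport costs the *product* of the range sizes of all selection variables acting on a non-identifiable c-component. At any fixed $\delta$, the cost is at most nearly *linear* in the largest number of versions of a single mechanism. The formula describes the whole transition between these regimes. We assume nothing about the size of the shifts, the form of the mechanisms, or the ranges of the hidden variables.

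## 1 Introduction

Experiments are run in a few places, and their conclusions are wanted in many. Pearl and Bareinboim (2011) formalized this problem with *selection diagrams*, which mark the mechanisms that may differ between environments. Lee and Honavar (2013) and Bareinboim and Pearl (2013) characterized when an effect is *m-transportable*, that is, determined by experiments in $m$ sources and observations in a target. Later work allowed limited experiments (Bareinboim and Pearl 2014; Lee, Correa, and Bareinboim 2020). These criteria share one structure. The effect is assembled from factors, and a factor that the target's data do not determine must be taken whole from a source that matches the target on every mechanism in it.

This leaves open how large $m$ has to be. Suppose each school district adopts one of $L$ curricula, one of $L$ tutoring schemes, and one of $L$ testing regimes. Suppose also that unmeasured traits of the pupils confound the variables on which these choices act. Each choice of a new district may have been studied many times, yet waiting for a district with the same three choices can take about $L^3$ studies. We ask how many are really needed when the target comes from the same population of environments as the sources and a small error is acceptable.

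The paper makes three contributions.

(i) For every fixed selection diagram with finite-valued observed variables, we show that the worst-case number of sources needed for a small error $\delta$ and a fixed small failure probability is, up to a polylogarithmic factor,

$$\Gamma(\delta)=\max_i\ \inf_{T\ge1}\ \Big(\delta^{-2}\,N_0(i)\,N_1(i)\cdots N_{T-1}(i)\Big)^{1/T}.$$

Here $i$ ranges over the variables of the non-identifiable factors, and $N_t(i)$ counts the joint values of the selection variables acting within bidirected distance $t$ of $i$ inside its factor.

(ii) We give an estimator that attains this bound under every distribution of environments. It needs to know which environments share which selection values, and it uses exhaustive search.

(iii) We prove the matching lower bound by constructing models in which a large table of arbitrary signs controls the effect and is invisible to observation.

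The closest causal results bound a non-transportable effect for a given target (Jalaldoust, Bellot, and Bareinboim 2024) or certify it under bounded perturbations (Felekis et al. 2026). Teh (2026) also uses agreement between pairs of sources, in diagrams without hidden confounding. Prediction for unseen combinations has been studied under assumed low-rank or factorized structure (Agarwal, Agarwal, and Vijaykumar 2023; Bravo-Hermsdorff et al. 2023), whereas we derive the structure from the diagram. Random environments go back to Baxter (2000), and we borrow the term *environment complexity* from work on domain generalization (Chen et al. 2022).

Mathematically, the closest results concern completion of matrices and tensors of bounded max-norm or atomic norm (Srebro and Shraibman 2005; Ghadermarzy, Plan, and Yilmaz 2019). They correspond to one hidden variable shared by all variables, and to the term $T=1$ above. To our knowledge, the terms $T\ge2$ and the matching bounds for arbitrary diagrams are new. We credit borrowed tools where they are used.

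## 2 Preliminaries

A *causal diagram* $G$ is an acyclic directed mixed graph on observed variables $\mathbf V=\{V_1,\dots,V_n\}$ (Pearl 2000). We identify $V_i$ with $i$. Each $V_i$ has a fixed finite range with at least two values, and $r(\mathbf A)$ denotes the number of joint values of $\mathbf A\subseteq\mathbf V$. The *c-components* of the induced subgraph $G[\mathbf A]$ are its connected components under bidirected edges. A *clique* is a nonempty set of vertices, any two of which are joined by a bidirected edge.

A *causal model* for $G$ has mutually independent hidden variables $\mathbf U$ with arbitrary ranges, such that the children of each hidden variable form a clique. Each $V_i$ is drawn from a *mechanism* $K_i(v_i\mid pa_i,\mathbf u)$, which depends only on its observed and hidden parents. We assume that $P(\mathbf v)>0$ for all $\mathbf v$. The *c-factor* of $\mathbf A$ is

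$$Q[\mathbf A](\mathbf v)=P(\mathbf a\mid do(\mathbf v\setminus\mathbf a))=\mathbb E_{\mathbf U}\prod_{i\in\mathbf A}K_i(v_i\mid pa_i,\mathbf U).\tag{1}$$

We use two standard facts (Tian and Pearl 2002; Tian 2002).

- If $\mathbf A'\subseteq\mathbf A$ contains all of its ancestors in $G[\mathbf A]$, then $Q[\mathbf A']=\sum_{\mathbf a\setminus\mathbf a'}Q[\mathbf A]$.
- $Q[\mathbf A]$ is the product of the c-factors of the c-components of $G[\mathbf A]$, and each of them is computable from $Q[\mathbf A]$.

Fix disjoint sets $\mathbf X,\mathbf Y$ and a value $\mathbf x$. Let $\mathbf W$ consist of $\mathbf Y$ and its ancestors in $G[\mathbf V\setminus\mathbf X]$. The two facts give

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf w\setminus\mathbf y}\ \prod_{\mathbf C}Q[\mathbf C],\tag{2}$$

where $\mathbf C$ ranges over the c-components of $G[\mathbf W]$.

We call such a $\mathbf C$ *hedged* if there is a set $\mathbf F\supsetneq\mathbf C$ such that $G[\mathbf F]$ has a single c-component and every vertex of $\mathbf F$ has a directed path to $\mathbf C$ in $G[\mathbf F]$. This is the hedge of Shpitser and Pearl (2006), stated for vertex sets.

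If $\mathbf C$ is not hedged, then $Q[\mathbf C]$ is computable from $P(\mathbf V)$. Indeed, start from $\mathbf A=\mathbf V$, and alternately replace $\mathbf A$ by the ancestors of $\mathbf C$ in $G[\mathbf A]$ and by the c-component of $G[\mathbf A]$ containing $\mathbf C$. The factor $Q[\mathbf A]$ remains computable, and the process can stop only at $\mathbf C$. Any set $\mathbf F$ as above survives both steps, so the process also decides whether $\mathbf C$ is hedged.

## 3 Environment Complexity

Lee and Honavar (2013) use one selection diagram for all environments, with many-valued selection variables. We keep this representation and allow different sources to share a value.

**Definition 1** (Selection Diagram, adapted from Lee and Honavar 2013). A *selection diagram* $D$ consists of $G$ and selection variables $S_1,\dots,S_k$, each with a nonempty set of children in $\mathbf V$. The variable $S_a$ takes $L_a$ values. An *environment* is a joint value $\mathbf s=(s_1,\dots,s_k)$. A *model for $D$* assigns a causal model for $G$ to every environment. The law of $\mathbf U$ is the same in all of them, and $K_i^{\mathbf s}$ depends on $\mathbf s$ only through the selection parents of $V_i$.

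Selection values are only labels, and mechanisms with different labels may be unrelated. A selection variable that changes the law of a hidden variable is drawn as pointing to all children of that hidden variable. Definition 1 covers this case: replace the hidden variable by a tuple of its versions, and let the children read the appropriate coordinate.

**Definition 2** (Environment Complexity). Let sources $\mathbf s^1,\dots,\mathbf s^m$ and a target $\mathbf s^*$ be drawn independently from a distribution $\mu$. An estimator receives these $m+1$ label vectors, all interventional distributions of the sources, and the observational distribution of the target. It *fails* if its output $\hat P$ satisfies

$$\sum_{\mathbf y}\big|\hat P(\mathbf y)-P^{\mathbf s^*}_{\mathbf x}(\mathbf y)\big|>\delta .$$

The *environment complexity* $m(\delta,p)$ is the least $m$ for which some estimator fails with probability at most $p$, for every model for $D$ and every $\mu$.

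If no c-component of $G[\mathbf W]$ is hedged, then $m(\delta,p)=0$. We assume from now on that at least one is hedged.

**Definition 3.** For $\mathbf B\subseteq\mathbf V$, let $N(\mathbf B)$ be the product of the $L_a$ over all $S_a$ with a child in $\mathbf B$. For a c-component $\mathbf C$ of $G[\mathbf W]$ and $i\in\mathbf C$, let $\mathbf B_t(i)$ be the set of vertices within $t$ bidirected edges of $i$ in $G[\mathbf C]$. Put $N_t(i)=N(\mathbf B_t(i))$. For $0<\delta\le1$, define

$$\Gamma_{\mathbf C}(\delta)=\max_{i\in\mathbf C}\ \inf_{T\ge1}\Big(\delta^{-2}\prod_{t=0}^{T-1}N_t(i)\Big)^{1/T},\qquad \Gamma(\delta)=\max_{\mathbf C\text{ hedged}}\Gamma_{\mathbf C}(\delta).$$

**The Power of Partial Matches.** Consider $X\to Z_1\to Z_2\to Y$ with bidirected edges $X\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Y$. For the effect $P_x(y)$, the set $\{Z_1,Z_2,Y\}$ is a hedged c-component. Give some of its members their own selection variable with $L$ values.

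| Shifted variables | Combinations $N(\mathbf C)$ | $\Gamma(\delta)$ |
|---|---|---|
| $Z_1,Z_2,Y$ | $L^3$ | $\min(L^3,\ L/\delta^2)$ |
| $Z_1,Z_2$ | $L^2$ | $\min(L^2,\ L/\delta^2)$ |
| $Z_1,Y$ | $L^2$ | $\min(L^2,\ L/\delta)$ |

The $m$-transportability criterion asks for a source that matches the target on all shifted variables. Under the uniform distribution, such a source exists with probability at most $m/N(\mathbf C)$. The next theorem shows that the last column is the true cost. It also separates the last two rows, which the exact criterion treats alike.

**Theorem 1** (Environment Complexity Theorem). *Fix $D$, the ranges of the observed variables, and an effect with a hedged c-component. There are positive constants $\delta_0,c_1,c_2,c_3$ such that for all $L_1,\dots,L_k$, all $0<\delta\le\delta_0$, and all $0<p\le1/4$,*

$$\frac{c_1\Gamma(\delta)-1}{4p}\ \le\ m(\delta,p)\ \le\ \frac{c_2\,\Gamma(\delta)\log^{c_3}\!\big(2\Gamma(\delta)\big)}{p}.$$

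We prove the theorem in Sections 4 and 5. The term $T=1$ shows that $\Gamma(\delta)\le\delta^{-2}\max_iN(\{i\})$. When there are many labels, a single distance determines the exponent of $\delta$.

**Corollary 1.** *Suppose every selection variable has $L$ values and one child, and these children are distinct. Suppose some hedged c-component contains two of them. Let $\ell$ be the least bidirected distance between two of them within a hedged c-component. If $L\ge\delta^{-2}$, then Theorem 1 holds with $\Gamma(\delta)=L\,\delta^{-2/\ell}$.*

*Proof.* Let $i$ be a shifted vertex, and let $\ell_i\le\infty$ be its distance to the nearest other shifted vertex of its c-component. The terms with $T\le\ell_i$ equal $L\delta^{-2/T}$. Later terms are weighted geometric means of $L\delta^{-2/\ell_i}$ and numbers that are at least $L^2\ge L\delta^{-2}$. Hence $i$ contributes $L\delta^{-2/\ell_i}$. An unshifted vertex contributes at most $\delta^{-2}\le L$. □

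## 4 Characterizing Environment Complexity

Throughout, $\mathbf C$ is a c-component of $G[\mathbf W]$. Constants in $O(\cdot)$ depend only on $D$ and the ranges of the observed variables.

**Lemma 1.** *Let $0<\varepsilon\le\delta\le1$.*

*(a) $\Gamma_{\mathbf C}(\varepsilon)\le(\delta/\varepsilon)^2\,\Gamma_{\mathbf C}(\delta)$.*

*(b) $1\le\Gamma_{\mathbf C}(\delta)\le N(\mathbf C)\le\Gamma_{\mathbf C}(\delta)^{|\mathbf C|}$.*

*(c) If $\delta^{-2}\ge N(\mathbf C)^{|\mathbf C|}$, then $\Gamma_{\mathbf C}(\delta)=N(\mathbf C)$.*

*Proof.* (a) The $T$-th term is multiplied by $(\delta/\varepsilon)^{2/T}$.

(b) The sequence $N_t(i)$ is nondecreasing and equals $N(\mathbf C)$ for $t\ge|\mathbf C|-1$. So the terms tend to $N(\mathbf C)$ as $T\to\infty$, and each is at least $N_0(i)\ge1$. Finally, $N(\mathbf C)\le\prod_{i\in\mathbf C}N_0(i)$.

(c) Fewer than $|\mathbf C|$ of the $N_t(i)$ are smaller than $N(\mathbf C)$, so every term is at least $N(\mathbf C)$. □

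### 4.1 Analysis of C-Factors

We regard an entry of a c-factor as a function of the environment and ask how much information such a function can hold.

**Definition 4** (Correlation). Let $\mathcal E$ be the set of cliques of $G[\mathbf C]$. A *correlation on $\mathbf C$* is a function

$$\theta(\mathbf s)=\mathbb E\prod_{i\in\mathbf C}g_i(\mathbf s,\mathbf U),$$

where $\mathbf U=(U_e)_{e\in\mathcal E}$ has independent coordinates and $|g_i|\le1$. Each $g_i$ may depend only on the selection parents of $i$ and on the $U_e$ with $i\in e$.

Grouping the hidden variables in (1) by their children in $\mathbf C$ shows that $\mathbf s\mapsto Q^{\mathbf s}[\mathbf C](\mathbf v)$ is a correlation for every $\mathbf v$.

**Correlations and Cuts.** Suppose each $U_e$ takes $2^{l_e}$ values, where $l\in\{0,1,\dots\}^{\mathcal E}$, and write $|l|=\sum_el_e$. A clique *crosses* $\mathbf B\subseteq\mathbf C$ if it meets both $\mathbf B$ and $\mathbf C\setminus\mathbf B$. After we average over the hidden variables internal to $\mathbf B$, the contribution of $\mathbf B$ is a table with

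$$\operatorname{size}_l(\mathbf B)=N(\mathbf B)\prod_{e\text{ crosses }\mathbf B}2^{l_e}$$

entries. The next lemma explains the form of $\Gamma$. Its second half is the uncrossing argument used for min-max cuts (Svitkina and Tardos 2004).

**Lemma 2.** *If $2^{|l|}\le\varepsilon^{-2}$, then $\mathbf C$ has a partition into sets $\mathbf B$ with $\operatorname{size}_l(\mathbf B)\le\Gamma_{\mathbf C}(\varepsilon)$.*

*Proof.* Call a set *small* if it satisfies this bound. Fix $i\in\mathbf C$. The distances from $i$ to the members of a clique differ by at most one, so a clique crosses $\mathbf B_t(i)$ for at most one $t$. Hence, for every $T$,

$$\prod_{t<T}\operatorname{size}_l(\mathbf B_t(i))\le\varepsilon^{-2}\prod_{t<T}N_t(i).$$

The least size of a ball around $i$ is therefore at most the $T$-th root of the right side, for every $T$. Thus some ball around $i$ is small, and the small sets cover $\mathbf C$.

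Next, for all $\mathbf A,\mathbf B\subseteq\mathbf C$,

$$\operatorname{size}_l(\mathbf A\setminus\mathbf B)\operatorname{size}_l(\mathbf B\setminus\mathbf A)\le\operatorname{size}_l(\mathbf A)\operatorname{size}_l(\mathbf B).\tag{3}$$

The factors $N(\cdot)$ satisfy (3) by monotonicity. If a clique crosses $\mathbf A\setminus\mathbf B$ but not $\mathbf A$, then it lies in $\mathbf A$ and meets both $\mathbf A\setminus\mathbf B$ and $\mathbf A\cap\mathbf B$. It then crosses $\mathbf B$ but not $\mathbf B\setminus\mathbf A$, so it is counted once on each side. The same holds with $\mathbf A$ and $\mathbf B$ exchanged. Every other clique satisfies (3) factor by factor.

Take a cover by nonempty small sets whose total cardinality is least. If two members $\mathbf A,\mathbf B$ intersect, then by (3) one of the differences, say $\mathbf A\setminus\mathbf B$, is small. Replace $\mathbf A$ by this difference, or drop $\mathbf A$ if the difference is empty. This gives a cover of smaller total cardinality, a contradiction. □

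**Correlations and Sampling.** Hidden variables may have arbitrary ranges, so we replace them by samples, as in Maurey's method (Pisier 1981). Plain sampling is too crude for our purpose. We use the mixed differences of multi-index Monte Carlo (Haji-Ali, Nobile, and Tempone 2016) and choose a separate partition for each difference.

We need Bonami's inequality. If $f$ is a polynomial of degree at most $h$ in independent uniform signs and $q\ge2$, then $\|f\|_q\le(q-1)^{h/2}\|f\|_2$ (O'Donnell 2014, Theorem 9.21).

**Lemma 3.** *Let $h=|\mathcal E|$, $0<\delta\le1$, and $\lambda=\log_2(4\Gamma_{\mathbf C}(\delta)/\delta)$. There is an explicit finite set $\mathcal N_{\mathbf C}(\delta)$ of functions of $\mathbf s$ with*

$$\ln|\mathcal N_{\mathbf C}(\delta)|=O\big(\Gamma_{\mathbf C}(\delta)\,\lambda^{5h+1}\big)$$

*such that every correlation on $\mathbf C$ is uniformly within $\delta$ of one of them.*

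*Proof.* Let $\theta(\mathbf s)=\mathbb E\,g(\mathbf s,\mathbf U)$, where $g=\prod_ig_i$.

*(a) Expansion.* For each $e$, draw independent copies $u_e^1,u_e^2,\dots$ of $U_e$, independently across $e$. For $b\ge0$, let $\nu_b$ be the uniform distribution on $\{1,\dots,2^b\}$. Put $w_0=\nu_0$ and $w_b=\nu_b-\nu_{b-1}$. For $b\ge1$, the weight $w_b$ is $-2^{-b}$ on the first half of $\{1,\dots,2^b\}$ and $2^{-b}$ on the second half. In all cases $\sum_j|w_b(j)|=1$. Define

$$\theta_l(\mathbf s)=\sum_{(j_e)}\ \prod_{e}w_{l_e}(j_e)\ g\big(\mathbf s,(u_e^{j_e})_e\big).$$

The sum of $\theta_l(\mathbf s)$ over $l\in\{0,\dots,b\}^{\mathcal E}$ is the average of $g$ over a grid of samples. Grid points with no index in common are independent. So this average has mean $\theta(\mathbf s)$ and variance at most $h2^{-b}$, and it converges to $\theta(\mathbf s)$ in mean square.

*(b) Decay.* Fix $l$, and let $h'$ be the number of cliques with $l_e\ge1$. For each such clique, pair the index $j\le2^{l_e-1}$ with $j+2^{l_e-1}$. Then $\theta_l(\mathbf s)=\sum_\pi a_\pi$, where $\pi$ selects one pair for each such clique. There are $2^{|l|-h'}$ terms, and $|a_\pi|\le2^{h'-|l|}$.

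Swapping the two samples of a pair preserves the law of the samples and changes the sign of every $a_\pi$ that uses this pair. Swap all pairs independently with probability $1/2$. Given the samples, the resulting sum is a polynomial of degree $h'$ in independent signs, with second moment $\sum_\pi a_\pi^2\le2^{h'-|l|}$. Bonami's inequality gives

$$\|\theta_l(\mathbf s)\|_q\le(2q)^{h/2}\,2^{-|l|/2}.$$

Hence $\sum_l\theta_l(\mathbf s)$ converges absolutely in $L^q$, and by (a) its sum is $\theta(\mathbf s)$.

Let $\Lambda\ge0$ be an integer, and put $\varepsilon=2^{-\Lambda/2}$ and $q=\log_2(4N(\mathbf C))$. Only $N(\mathbf C)$ values of $\mathbf s$ need to be distinguished, and $N(\mathbf C)^{1/q}\le2$. Therefore

$$\mathbb E\max_{\mathbf s}\Big|\theta(\mathbf s)-\sum_{|l|\le\Lambda}\theta_l(\mathbf s)\Big|\le2(2q)^{h/2}\sum_{|l|>\Lambda}2^{-|l|/2}=O\big(q^{h/2}(\Lambda+1)^h\varepsilon\big).$$

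Fix samples for which the maximum is at most its expectation.

*(c) Encoding.* For each $l$ with $|l|\le\Lambda$, fix a partition given by Lemma 2. It does not depend on $\theta$. For each part $\mathbf B$, form the table

$$R_{\mathbf B}=\sum_{(j_e)_{e\subseteq\mathbf B}}\ \prod_{e\subseteq\mathbf B}w_{l_e}(j_e)\prod_{i\in\mathbf B}g_i .$$

Its arguments are the selection variables acting on $\mathbf B$ and the indices $j_e$ of the cliques crossing $\mathbf B$. It has at most $\Gamma_{\mathbf C}(\varepsilon)$ entries, all in $[-1,1]$.

The function $\theta_l$ is the sum of $\prod_{\mathbf B}R_{\mathbf B}$ over the remaining indices, with fixed weights whose absolute values add up to one. Rounding all entries toward zero to multiples of $\varepsilon$ therefore changes $\theta_l$ by at most $n\varepsilon$.

Let $\mathcal N$ consist of all sums over $|l|\le\Lambda$ that can be formed in this way from rounded tables. Then

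$$\ln|\mathcal N|\le(\Lambda+1)^h\,n\,\Gamma_{\mathbf C}(\varepsilon)\ln(3/\varepsilon),$$

and every correlation is uniformly within $O(q^{h/2}(\Lambda+1)^h\varepsilon)$ of a member of $\mathcal N$.

*(d) Parameters.* Lemma 1(b) gives $q=O(\lambda)$. Take $\Lambda=\lceil2\log_2(A\lambda^{2h}/\delta)\rceil$ for a constant $A\ge1$. Then $\Lambda=O(\lambda+\log A)$ and $A\lambda^{2h}\le\delta/\varepsilon\le2A\lambda^{2h}$. If $A$ is large enough, the approximation error is at most $\delta$. By Lemma 1(a), $\Gamma_{\mathbf C}(\varepsilon)=O(\lambda^{4h}\Gamma_{\mathbf C}(\delta))$, which gives the stated size. □

**Correlations and Tables.** In the other direction, a correlation can store an arbitrary table at any one vertex. Each edge that an index must travel costs about the square root of its range. The single-edge step is the classical majority random access code (see Ambainis et al. 2008).

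**Lemma 4.** *Fix $i\in\mathbf C$. For each $S_a$ with a child in $\mathbf C$, let $d_a$ be the bidirected distance in $G[\mathbf C]$ from $i$ to the nearest such child. Let $z_a$ be a function of $s_a$ with values in $\{1,\dots,n_a\}$. There is a number*

$$\alpha\ge\prod_a(3n_a)^{-d_a/2}$$

*such that $\alpha\,\tau(\mathbf z(\mathbf s))$ is a correlation on $\mathbf C$ for every table $\tau$ with entries $\pm1$. Only finite-valued hidden variables with two children are needed.*

*Proof.* Let $\xi$ be uniform on $\{\pm1\}^{n_a}$, and put $Z=\sum_z\xi_z$ and $\beta_a=\mathbb E|Z|/n_a$. Since $\mathbb EZ^2=n_a$ and $\mathbb EZ^4\le3n_a^2$, Hölder's inequality gives $\beta_a\ge(3n_a)^{-1/2}$. For $b\in\{\pm1\}^{n_a}$, let $\Phi_b(\xi)=\operatorname{sgn}\sum_zb_z\xi_z$, with $\operatorname{sgn}0=0$. By symmetry,

$$\mathbb E\,[\xi_z\,\Phi_b(\xi)]=\beta_a\,b_z\quad\text{for every }z.\tag{4}$$

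For $b\in[-1,1]^{n_a}$, define $\Phi_b$ by averaging over a random sign vector with mean $b$. Then $|\Phi_b|\le1$, and (4) still holds.

Start with $g_i=\tau(\mathbf z)$ and all other functions equal to $1$. We maintain the invariant that each $z_a$ is an argument of exactly one function. To move $z_a$ from $g_j$ to a bidirected neighbor $j'$, put a new hidden variable $\xi$ on their edge. Replace $g_j$ by $\Phi_b(\xi)$, where $b$ lists the values of the old $g_j$ as $z_a$ varies and its other arguments stay fixed. Multiply $g_{j'}$ by $\xi_{z_a}$. By (4), the expected product is multiplied by $\beta_a$.

After $d_a$ moves for each $a$, every $z_a$ is an argument of the function of a child of $S_a$. The result is a correlation, with $\alpha=\prod_a\beta_a^{d_a}$. □

### 4.2 Analysis of Hedges

A hedge allows any correlation to control the causal effect without changing the observational distribution. The construction draws on the parity models of Shpitser and Pearl (2006) and Bareinboim and Pearl (2013), and on the perturbations of Evans (2018).

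**Lemma 5.** *Let $\mathbf C$ be hedged. There are a constant $\eta\in(0,1]$ and a function $\chi(\mathbf y)\in\{\pm1\}$, both independent of $L_1,\dots,L_k$, such that every correlation $\theta$ on $\mathbf C$ has a model for $D$ with the following properties.*

*(a) The observational distribution depends on neither $\theta$ nor $\mathbf s$.*

*(b) The interventional distributions of environment $\mathbf s$ are determined by the number $\theta(\mathbf s)$.*

*(c) $\sum_{\mathbf y}\chi(\mathbf y)P^{\mathbf s}_{\mathbf x}(\mathbf y)=\eta\,\theta(\mathbf s)$.*

*Proof.* It suffices to treat variables with values $\pm1$. For a larger range, split it into two classes, draw uniformly within the chosen class, and let the children read only the class.

*The base model.* Every $j\in\mathbf W\setminus\mathbf Y$ chooses a child in $\mathbf W$. For $i\in\mathbf W$, let $\psi_i$ be $v_i$ times the product of the $v_j$ over all $j$ that chose $i$. Then $\prod_{i\in\mathbf W}\psi_i=\prod_{i\in\mathbf Y}v_i$, which we take as $\chi$. Put $\psi_{\mathbf C}=\prod_{i\in\mathbf C}\psi_i$. Let $K_i^0=(2+\psi_i)/4$ for $i\in\mathbf W\setminus\mathbf C$, and $K_i^0=1/2$ for all other $i$.

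*The perturbations.* Let $\mathbf F$ witness that $\mathbf C$ is hedged. For each $j\in\mathbf F\setminus\mathbf C$, fix a child $c(j)\in\mathbf F$. Let $\Omega=\{0\}\cup\{\pm1\}^{\mathbf F\setminus\mathbf C}$. Put $\mathbf F_0=\mathbf C$ and $\varphi_{i,0}=\psi_i/2$ for $i\in\mathbf C$.

For $\omega\ne0$, put $\mathbf F_\omega=\mathbf F$. Let $I_{i,\omega}$ indicate that $v_j=\omega_j$ for all $j$ with $c(j)=i$, and define

$$\varphi_{i,\omega}=\begin{cases}I_{i,\omega}\,\psi_i/2,&i\in\mathbf C,\\ I_{i,\omega}\,\omega_iv_i\,K_i^0(\omega_i\mid pa_i),&i\in\mathbf F\setminus\mathbf C.\end{cases}$$

Each $\varphi_{i,\omega}$ is $v_i$ times a function of $pa_i$ of absolute value at most one. The product of the indicators over $i\in\mathbf F$ forces $\omega$ to equal the values of $\mathbf F\setminus\mathbf C$. Hence

$$\prod_{i\in\mathbf C}\varphi_{i,0}=\psi_{\mathbf C}\prod_{i\in\mathbf C}K_i^0,\qquad\sum_{\omega\ne0}\prod_{i\in\mathbf F}\varphi_{i,\omega}=\psi_{\mathbf C}\prod_{i\in\mathbf F}K_i^0.\tag{5}$$

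*The model.* Take the hidden variables and functions $g_i$ that define $\theta$, and put $g_i=1$ outside $\mathbf C$. For every $\omega$ and every bidirected edge $e$ of $G[\mathbf F_\omega]$, add an independent uniform sign $\zeta_{e,\omega}$ as a hidden parent of the endpoints of $e$.

Put $\gamma=1/(8|\Omega|)$ and fix $i_0\in\mathbf C$. Let $\kappa_{i_0,0}=\gamma^{|\mathbf F\setminus\mathbf C|}$, let $\kappa_{i_0,\omega}=-1$ for $\omega\ne0$, and let all other $\kappa_{i,\omega}$ equal $1$. Define

$$K_i^{\mathbf s}=K_i^0+\gamma\,g_i\sum_{\omega:\ i\in\mathbf F_\omega}\kappa_{i,\omega}\,\varphi_{i,\omega}\prod_{e\ni i}\zeta_{e,\omega},$$

where $e$ ranges over the bidirected edges of $G[\mathbf F_\omega]$. The added term sums to zero over $v_i$ and has absolute value at most $1/8$. So these are positive mechanisms that respect $D$.

Now expand the product in (1). Each vertex contributes either $K_i^0$ or one term $\omega$. The signs average to zero unless, for every $\omega$, the set of vertices contributing $\omega$ is closed under bidirected adjacency in $G[\mathbf F_\omega]$. That set is then empty or all of $\mathbf F_\omega$. All the $\mathbf F_\omega$ contain $\mathbf C$, so at most one $\omega$ occurs. With (5), we obtain

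$$Q^{\mathbf s}[\mathbf A]=\Big(\prod_{i\in\mathbf A}K_i^0\Big)\Big(1+\gamma^{|\mathbf F|}\,\theta(\mathbf s)\,\psi_{\mathbf C}\,\big(\mathbb 1[\mathbf C\subseteq\mathbf A]-\mathbb 1[\mathbf F\subseteq\mathbf A]\big)\Big).$$

This proves (b), and the case $\mathbf A=\mathbf V$ proves (a).

For (c), take $\mathbf A=\mathbf W$. Since $\mathbf C$ is a c-component of $G[\mathbf W]$, we have $\mathbf F\not\subseteq\mathbf W$. Under $\prod_{i\in\mathbf W}K_i^0$, the $\psi_i$ are independent, with mean $0$ on $\mathbf C$ and mean $1/2$ elsewhere. Thus (c) holds with $\eta=\gamma^{|\mathbf F|}2^{-|\mathbf W\setminus\mathbf C|}$. □

Lemma 5 also shows why Definition 2 uses a random target. Suppose no source agrees with $\mathbf s^*$ on all selection variables acting on a hedged $\mathbf C$. The indicator of such agreement is a correlation, and so is its negative. Their two models give the same data, and their effects differ by at least $2\eta$. A model chosen after seeing the target therefore defeats every estimator until a matching source appears.

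## 5 Algorithm for Approximate Transport

The algorithm in Figure 1 treats the c-factors separately. Lines 3 and 4 are the two options available in exact $m$-transportability. When both fail, line 5 fits the factor across all sources. The fit does not use the labels of the target.

**Function Transport**$(\mathbf x,\mathbf Y,\delta)$

1. Set $\varepsilon\leftarrow\delta/(n\,r(\mathbf V))$.
2. For each c-component $\mathbf C$ of $G[\mathbf W]$ and each $\mathbf v$ consistent with $\mathbf x$, obtain $\hat Q[\mathbf C](\mathbf v)$ from the first applicable line among 3–5.
3. If $\mathbf C$ is not hedged, compute the factor from $P^{\mathbf s^*}(\mathbf V)$.
4. If a source $j$ agrees with the target on all selection variables acting on $\mathbf C$, take $Q^{\mathbf s^j}[\mathbf C](\mathbf v)$.
5. Otherwise, let $\hat f$ be the first member of $\mathcal N_{\mathbf C}(\varepsilon)$ that minimizes $\max_{1\le j\le m}|f(\mathbf s^j)-Q^{\mathbf s^j}[\mathbf C](\mathbf v)|$. Take $\hat f(\mathbf s^*)$, truncated to $[0,1]$.
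6. Return $\hat P(\mathbf y)=\sum_{\mathbf w\setminus\mathbf y}\prod_{\mathbf C}\hat Q[\mathbf C]$.

*Figure 1: An estimator of the causal effect in the target.*

The analysis of line 5 is the Occam argument of Blumer et al. (1987).

**Lemma 6.** *Let a function $\theta$ be uniformly within $\varepsilon$ of a member of a finite set $\mathcal N$. Let $\hat f$ be the first member that minimizes $\max_{1\le j\le m}|f(\mathbf s^j)-\theta(\mathbf s^j)|$. Then*

$$\Pr\big(|\hat f(\mathbf s^*)-\theta(\mathbf s^*)|>\varepsilon\big)\le\frac{1+\ln|\mathcal N|}{m}.$$

*Proof.* Let $E_f=\{\mathbf s:|f(\mathbf s)-\theta(\mathbf s)|>\varepsilon\}$. No source lies in $E_{\hat f}$. A union bound gives $\Pr(\mu(E_{\hat f})>t)\le|\mathcal N|e^{-mt}$. The target is independent of $\hat f$, so the probability in question is

$$\mathbb E\,\mu(E_{\hat f})\le\int_0^\infty\min\big(1,|\mathcal N|e^{-mt}\big)\,dt=\frac{1+\ln|\mathcal N|}{m}.\qquad\square$$

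**Theorem 2** (Soundness). *There is a constant $c_3$ such that, for every model for $D$, every $\mu$, and every $0<\delta\le1$, Transport fails with probability $O\big(\Gamma(\delta)\log^{c_3}(2\Gamma(\delta))/m\big)$.*

*Proof.* Suppose every estimated entry is within $\varepsilon$ of the target's entry. All entries lie in $[0,1]$, so each product in (2) changes by at most $n\varepsilon$, and the total error is at most $\delta$. Line 3 is exact. The number of entries is $O(1)$, so it suffices to bound the failure probability for one entry of a hedged $\mathbf C$. By Lemma 1(a), $\Gamma_{\mathbf C}(\varepsilon)=O(\Gamma(\delta))$.

If $\varepsilon^{-2}\ge N(\mathbf C)^{|\mathbf C|}$, then $N(\mathbf C)=\Gamma_{\mathbf C}(\varepsilon)$ by Lemma 1(c). A combination of labels with probability $\pi$ occurs in the target and in no source with probability $\pi(1-\pi)^m\le1/m$. So line 4 applies, and is exact, except with probability at most $N(\mathbf C)/m$.

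Otherwise, Lemma 1(b) gives $\varepsilon^{-2}<\Gamma_{\mathbf C}(\varepsilon)^{|\mathbf C|^2}$. The logarithm $\lambda$ in Lemma 3, applied at accuracy $\varepsilon$, is then $O(\log(2\Gamma(\delta)))$. Line 4 is exact whenever it applies, and Lemmas 3 and 6 give the required bound for line 5. □

We now show that no estimator can do substantially better.

**Theorem 3** (Optimality). *There are constants $\delta_0,c_1>0$ such that $m(\delta,p)\ge(c_1\Gamma(\delta)-1)/(4p)$ whenever $0<\delta\le\delta_0$ and $0<p\le1/4$. The bound holds even if $\mu$ is known and every hidden variable is finite-valued with two children. For $p=1/4$, it holds for independent uniform selection variables.*

*Proof.* Let $\eta$ be the least constant of Lemma 5 over the hedged c-components. Put $\delta_0=\eta\,3^{-kn/2}/2$, $\delta'=\delta/\delta_0$, and $\Gamma'=\Gamma(\delta')$. Lemma 1(a) gives $\Gamma'\ge\delta_0^2\,\Gamma(\delta)$. Let $i\in\mathbf C$ attain the maximum defining $\Gamma'$, and define $d_a$ as in Lemma 4.

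*Choosing the table.* Since $1\le\Gamma'\le N(\mathbf C)$, we can choose real numbers $\rho_a\in[1,L_a]$ with product $\Gamma'$. Choose them in order of increasing $d_a$, raising each to $L_a$ before starting the next. Then $\prod_{d_a\le t}\rho_a=\min(\Gamma',N_t(i))$. Let $T$ be the number of $t$ with $N_t(i)<\Gamma'$, which is finite. We have

$$\prod_a\rho_a^{d_a}=\prod_{t\ge0}\ \prod_{d_a>t}\rho_a=\prod_{t<T}\frac{\Gamma'}{N_t(i)}\le(\delta')^{-2}.$$

The last step follows from Definition 3 if $T\ge1$, and is trivial if $T=0$.

Let $n_a=\lfloor\rho_a\rfloor$, and let $z_a$ be $s_a$ reduced modulo $n_a$. Call $\mathbf z(\mathbf s)$ the *cell* of $\mathbf s$. Under the uniform distribution, each cell has probability at most $\prod_a(2/n_a)\le\sigma$, where $\sigma=4^k/\Gamma'$.

Choose a table $\tau$ of independent uniform signs. Apply Lemma 4, which gives $\alpha\ge3^{-kn/2}\delta'$, and then Lemma 5. In the resulting model, the mean of $\chi$ under $P_{\mathbf x}^{\mathbf s}$ has sign $\tau(\mathbf z(\mathbf s))$ and absolute value at least $\eta\alpha\ge2\delta$. An estimator that does not fail therefore recovers the sign in the target's cell.

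By Lemma 5(a) and (b), the data depend on $\tau$ only through the cells of the sources. Given that the target's cell contains no source, the estimator thus fails with probability at least $1/2$.

*Choosing the distribution.* Let $\mu$ draw a uniform environment with probability $4p$, and a fixed environment otherwise. The target's cell contains no source with probability at least $4p\,(1-(1+4pm)\sigma)$. Averaged over $\tau$, the failure probability is at least

$$2p\,\big(1-(1+4pm)\sigma\big).$$

If the failure probability is at most $p$ for every $\tau$, then $1+4pm\ge1/(2\sigma)$. The theorem follows with $c_1=\delta_0^2/(2\cdot4^k)$. □

Theorems 2 and 3 together prove Theorem 1. The algorithm uses only the hedged c-factors of the sources. Hence Theorem 1 remains true for any smaller collection of source experiments that identifies those factors.

The quantity $\Gamma(\delta)$ can be evaluated by breadth-first search from each vertex. Terms with $T>|\mathbf C|$ are weighted geometric means of the term $T=|\mathbf C|$ and $N(\mathbf C)$, so only $|\mathbf C|+1$ candidates need to be compared for each vertex. Line 5, in contrast, searches an exponentially large set.

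**Large Diagrams.** The constants in Theorem 1 grow rapidly with the diagram. A direct application of Maurey's method gives a bound with explicit constants, although its dependence on $\delta$ is not optimal in general.

**Proposition 1.** *Let $H=\sum_iN(\{i\})\,r(Pa_i)\ln r(\{i\})$, where $Pa_i$ is the set of observed parents of $V_i$. Let $q=\lceil\ln(4N(\mathbf V))/(2\delta^2)\rceil$. A single probability $P_{\mathbf x}^{\mathbf s^*}(\mathbf y)$ can be estimated within $\delta$, except with probability at most $(1+qH)/m$, from the labels and the values of the same probability in the sources.*

*Proof.* Generate each $V_i$ from a private uniform variable, using the same one in all environments. Given these variables and $\mathbf U$, each $V_i$ is a deterministic function of its observed parents and its selection parents. There are $e^H$ such systems of functions. The map $\mathbf s\mapsto P_{\mathbf x}^{\mathbf s}(\mathbf y)$ is an average of their indicators of $\mathbf Y=\mathbf y$ under $do(\mathbf x)$.

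By Hoeffding's inequality and a union bound over the $N(\mathbf V)$ environments, some average of $q$ of these indicators is uniformly within $\delta$ of this map. There are at most $e^{qH}$ such averages, and Lemma 6 applies. □

For $n$ binary variables with bounded directed in-degree and one binary selection variable each, this gives $O(n^2/(\delta^2p))$ sources. Finding a source that matches the target on a hedged $\mathbf C$ can take on the order of $2^{|\mathbf C|}$.

## 6 Conclusion

For every fixed selection diagram with finite-valued observed variables, we determined up to a polylogarithmic factor how many sources are needed, in the worst case, to transport an unconditional causal effect to a target drawn from the same distribution. As the permitted error tends to zero, the answer becomes the cost of finding a matching source, as $m$-transportability requires. At larger errors, sources that match only in part can be combined. Their value depends on distances inside a c-component, which play no role in the exact criteria.

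Our results assume known labels, exact input distributions, and independent hidden variables. The polylogarithmic gap remains open, as does the question of which diagrams admit an efficient estimator with the optimal number of sources. Other natural next steps are conditional effects, labels that must be inferred from data, and the environment complexity of a particular distribution $\mu$.

## References

Agarwal, A.; Agarwal, A.; and Vijaykumar, S. 2023. Synthetic combinations: A causal inference framework for combinatorial interventions. In *NeurIPS*.

Ambainis, A.; Leung, D.; Mančinska, L.; and Ozols, M. 2008. Quantum random access codes with shared randomness. arXiv:0810.2937.

Bareinboim, E., and Pearl, J. 2013. Meta-transportability of causal effects: A formal approach. In *AISTATS*.

Bareinboim, E., and Pearl, J. 2014. Transportability from multiple environments with limited experiments: Completeness results. In *NIPS*, 280–288.

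Baxter, J. 2000. A model of inductive bias learning. *Journal of Artificial Intelligence Research* 12:149–198.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's razor. *Information Processing Letters* 24(6):377–380.

Bravo-Hermsdorff, G.; Watson, D.; Yu, J.; Zeitler, J.; and Silva, R. 2023. Intervention generalization: A view from factor graph models. In *NeurIPS*.

Chen, Y.; Rosenfeld, E.; Sellke, M.; Ma, T.; and Risteski, A. 2022. Iterative feature matching: Toward provable domain generalization with logarithmic environments. In *NeurIPS*.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46(6A):2623–2656.

Felekis, Y.; Giampouras, P.; Zennaro, F. M.; and Damoulas, T. 2026. Generalised transportability via causal abstractions. arXiv:2608.15645.

Ghadermarzy, N.; Plan, Y.; and Yilmaz, Ö. 2019. Near-optimal sample complexity for convex tensor completion. *Information and Inference* 8(3):577–619.

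Haji-Ali, A.-L.; Nobile, F.; and Tempone, R. 2016. Multi-index Monte Carlo: When sparsity meets sampling. *Numerische Mathematik* 132:767–806.

Jalaldoust, K.; Bellot, A.; and Bareinboim, E. 2024. Partial transportability for domain generalization. In *NeurIPS*.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2020. General transportability: Synthesizing observations and experiments from heterogeneous domains. In *AAAI*.

Lee, S., and Honavar, V. 2013. m-Transportability: Transportability of a causal effect from multiple environments. In *AAAI*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Pearl, J., and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 247–254.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

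Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 1219–1226.

Srebro, N., and Shraibman, A. 2005. Rank, trace-norm and max-norm. In *COLT*, 545–560.

Svitkina, Z., and Tardos, É. 2004. Min-max multiway cut. In *APPROX*, 207–218.

Teh, K. Z. 2026. Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880.

Tian, J. 2002. *Studies in Causal Reasoning and Learning*. Ph.D. thesis, University of California, Los Angeles.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *AAAI*, 567–573.
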